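# Learning Nonparametric Mixtures in Any Dimension: Tight Exponents via Noise Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Clusters in high-dimensional data can be curved or nested, and noise can make them overlap so heavily that individual labels cannot be recovered. One can still try to learn the weight and the density of every cluster, which together determine the Bayes optimal clustering. We study this problem when each cluster is a nonparametric law convolved with standard Gaussian noise, and the unknown supports are at distance at least $\Delta$. Aragam and Tai determined its sample complexity for two well-separated intervals on the line. In this paper, we treat an unknown number of clusters of any shape, in any ambient dimension $p$.

Suppose that the support has diameter at most $R$ and that small balls around its points have mass at least $1/N$. For accuracy $\varepsilon$, put $M=\log(N/\varepsilon)$. Under mild conditions on these parameters, the logarithm of the sample complexity is of order $\log p+\frac{RM}{\Delta}\log(1+\frac{M}{R\Delta})$ whenever either $R/\Delta$ or the intrinsic dimension is bounded. The main tool is a dimension-free inequality that reverses Gaussian smoothing in total variation. It also shows that a uniform mixture of $k$ spherical Gaussians with constant separation can be learned from $p\,k^{O(1)}+k^{O(\log k)}$ samples, with no bound on the means. The second exponent is optimal up to a factor $(\log\log k)^2$.

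## 1 Introduction

Mixture models give clustering a statistical meaning: each cluster is a probability law, and the best partition is the Bayes classifier of these laws. A flexible version of the model observes independent copies of

$$X=S+Z\in\mathbb R^p,\qquad S\sim\nu=\sum_{b=1}^Bw_b\nu_b,\qquad Z\sim\mathcal N(0,I_p),\tag{1.1}$$

where $Z$ is independent of $S$ and the laws $\nu_b$ have disjoint supports. With $\gamma$ the standard Gaussian density, $X$ has density $\sum_bw_bf_b$, where $f_b=\nu_b*\gamma$. The task is to estimate $B$, the weights $w_b$, and the densities $f_b$.

For two well-separated intervals on the line, Aragam and Tai [1] proved that accuracy $\varepsilon$ takes $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ samples. Two obstacles appear in higher dimensions. First, the supports may be interlocked or concentric, so no one-dimensional projection separates them. Second, Fourier deconvolution has a cost exponential in the dimension. Linear dimension reduction does not remove this cost, because a curve, or a set of $k$ points, can span a large subspace. To our knowledge, the sample complexity of the multivariate problem has remained open.

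In this paper, we determine it up to constants in the exponent. Let the supports be $\Delta$-separated, let their union have diameter at most $R$, and let every ball of radius $\Delta/32$ around a support point have mass at least $1/N$. Define

$$M=\log\frac N\varepsilon,\qquad T=\frac M\Delta,\qquad \mathcal E=RT\log\Bigl(1+\frac TR\Bigr),\tag{1.2}$$

with $\mathcal E=T^2$ when $R=\infty$. For $\Delta\le\sqrt M$, Theorems 4.2 and 4.3 show that the sample complexity $n^*$ satisfies

$$c\,\bigl(p/\varepsilon^2+e^{c\mathcal E}\bigr)\ \le\ n^*\ \le\ p\cdot\mathrm{poly}(N/\varepsilon,1/\Delta)+e^{C\mathcal E}.\tag{1.3}$$

The lower bound asks that $R\ge6\Delta$ and that $N$ is not too small. In the upper bound, $C$ can be taken to depend only on $R/\Delta$, or only on the intrinsic dimension of the support. The superpolynomial term thus depends on neither the ambient dimension nor the linear span of the clusters.

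### 1.1 Overview of our methodology

The estimator has three steps: projection, fitting, and cluster extraction.

The first step computes a coarse density estimate on one fold and takes the span of its atoms. Projecting onto this span keeps the supports apart and changes each component very little (Proposition 3.5). This is the only step whose sample size involves $p$.

The second step fits a mixing law to the projected observations of a second fold, at accuracy $e^{-C\mathcal E}$. Its analysis rests on a noise-reduction inequality (Theorem 3.6). Two mixing laws that are this close after unit noise are still close after noise of order $\Delta/\sqrt M$.

The third step joins nearby support points of the fitted law and returns the connected components. At the reduced noise level the clusters barely overlap, so closeness of the mixtures passes to each cluster (Proposition 4.1).

### 1.2 Related literature

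We discuss nonparametric mixtures first, then finite Gaussian mixtures, and finally the tools that our proofs borrow.

Koltchinskii [2] studied the recovery of the geometry of a support by deconvolution. Identifiability and consistency for nonparametric mixtures were established in [3, 4], and components near affine subspaces are treated in [5]. The closest work is [1]. Its upper bound concerns two unit intervals whose centers are more than four units apart, and it leaves the optimization of these dependencies to future work. When the separation is large, the labels themselves can be recovered. Wang and Ding [6] do so for supports in an $m$-dimensional subspace, at separations beyond $\sqrt{m+\log n}$, where $n$ is the sample size.

Our first contribution is (1.3). For a fixed geometry, it extends the rate of [1] to every dimension and shape, at an additive cost $p\cdot\mathrm{poly}(1/\varepsilon)$. It also gives the dependence on $N$, $\Delta$ and $R$.

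For uniform mixtures of $k$ spherical Gaussians, Regev and Vijayaraghavan [7] showed that polynomially many samples suffice at separation $C\sqrt{\log k}$, for a large constant $C$, and do not suffice at separation $o(\sqrt{\log k})$. Liu and Li [8] gave a polynomial-time algorithm at separation $(\log k)^{1/2+c}$. Below the threshold, the general moment bounds [9, 10, 11] are at least exponential in $k$. The Fourier method of Qiao et al. [12] is quasi-polynomial at constant separation in dimension $O(\log k)$, but it is exponential in the dimension.

Our second contribution is a bound below this threshold that holds in every dimension and for unbounded means (Theorem 4.5). Its superpolynomial term is $k^{O(\kappa)}$, where $\kappa=(\log k)/\Delta^2$. The exponent is optimal up to a factor $\log^2(2\kappa)$.

Several ingredients are known. Projection goes back to [13], and [6] combines a projection fitted on a separate fold with the components of a radius graph, as we do. Our density estimator uses Maurey's sampling argument [14], subset enumeration as in [15], and minimum distance selection [16]. The comparison of Gaussian mixtures through Hermite moments follows [10, 11]. For Theorem 3.6(b), we use a truncated Fourier representation of a Gaussian bump as in [12], low-rank projections of tensor powers as in [8], and Gaussian data fission [17]. The lower bounds match moments, by polynomial duality and by the pigeonhole argument of [7].

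### 1.3 Notation

We write $|x|$ for the Euclidean norm, $\mathbb B(x,u)$ for a closed ball, and $\gamma_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$, so that $\gamma=\gamma_1$. A *$u$-net* of a set is a subset that has a point within distance $u$ of each of its points. For a signed measure $\mu$, $\|\mu\|$ is the total mass of $|\mu|$, and $\mathsf m_j(\mu)=\int x^{\otimes j}\,d\mu$. The Frobenius or Hilbert–Schmidt norm is $\|\cdot\|_{\mathrm F}$. The constants $c,C>0$ are absolute, and $C_d$ depends only on $d$. Their values may change between occurrences.

### 1.4 Organization

Section 2 describes the estimator. Section 3 states the guarantees for its ingredients, and Section 4 derives the sample complexity. All proofs are in the appendices.

## 2 Methodology

The estimator knows the parameters of the model class, which is defined in Section 3.1. It does not know the supports or their number. Throughout, $r=\Delta/32$.

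### 2.1 Density estimation from a finite list

The support need not lie in a known bounded set. We therefore use part of the sample to locate it, and the rest to choose among finitely many candidates.

**Algorithm 1 (Density estimation).** *Input:* observations in $\mathbb R^q$ and an accuracy $\delta\in(0,1)$.

1. Put $\ell=q+\lceil\log(1000N)\rceil$ and $J=\lceil144Ne^{4r^2}/\delta^2\rceil$.
2. Average every subset of size $\ell$ of the first $8N\ell$ observations. Take a smallest $(\delta/12)$-net of the ball of radius $3r+3$ around each average. Let $\mathcal A$ be the union of these nets.
3. Let $\mathcal F$ consist of the densities $J^{-1}\sum_{i=1}^J\gamma(\cdot-a_i)$ with $a_1,\dots,a_J\in\mathcal A$.
4. With $P_n$ the empirical law of the remaining observations, choose $g\in\mathcal F$ minimizing $\max_G|\int_Gg-P_n(G)|$. Here $G$ ranges over the sets $\{g_1>g_2\}$ with $g_1,g_2\in\mathcal F$.

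*Output:* the mixing law $\tilde\nu$ of $g$.

### 2.2 Projection, fitting, and cluster extraction

**Accuracies.** With $\Psi$ the exponent of Theorem 3.6, put

$$\delta_0=e^{-20M}\min\{\Delta^2,1\},\qquad\delta_1=e^{-\Psi}/3.$$

**Candidate laws.** For each dimension $m$, fix a countable list of laws on $\mathbb R^m$ from the relaxed class of Section 3.1. We take it dense in that class for the distance $\|(\nu-\nu')*\gamma\|_1$, which is possible because $L^1$ is separable.

**Algorithm 2 (Learning the clusters).** *Input:* two independent folds of observations.

1. Run Algorithm 1 on the first fold at accuracy $\delta_0$. Let $V$ be a subspace of dimension $m=\min\{J,p\}$ containing the returned atoms, and let $\Pi$ be the orthogonal projection onto $V$.
2. Identify $V$ with $\mathbb R^m$. Run Algorithm 1 on the projected second fold at accuracy $\delta_1$, obtaining $\tilde\nu$. Let $\hat\nu$ be the first candidate with $\|(\hat\nu-\tilde\nu)*\gamma\|_1\le2\delta_1$. Stop if there is none.
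3. Join two support points of $\hat\nu$ when their distance is at most $\Delta/4$. Let $\hat K_1,\dots,\hat K_{\hat B}$ be the connected components.

*Output:* the weights $\hat w_b=\hat\nu(\hat K_b)$ and the densities $\hat f_b=\hat\nu(\cdot\mid\hat K_b)*\gamma$ on $\mathbb R^p$.

## 3 Guarantees for density estimation, projection, and noise reduction

### 3.1 Setting and assumptions

**Parameters.** Let $N\ge2$ be an integer, and let

$$0<\varepsilon\le1/10,\qquad0<\Delta\le\sqrt M,\qquad\Delta\le R\le\infty.$$

At $\Delta=\sqrt M$ the sample complexity is already polynomial, so we do not consider larger values. The exponent $\mathcal E$ increases with $R$, which gives

$$M\log(1+M/\Delta^2)\le\mathcal E\le T^2,\qquad\mathcal E\ge T^2\log2\quad\text{if }R\ge T.\tag{3.1}$$

In particular, $M+\log(1+1/\Delta)\le C\mathcal E$.

**Mixing laws.** Let $\nu$ be a probability measure with compact support $K$.

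**Assumption 3.1 (Separated clusters).** The set $K$ has diameter at most $R$ and is the union of nonempty compact sets $K_1,\dots,K_B$ at mutual distance at least $\Delta$. Any two points of $K_b$ are joined by a finite chain in $K_b$ with steps of length at most $\Delta/4$.

**Assumption 3.2 (Local mass).** For every $s\in K$, $\nu(\mathbb B(s,r))\ge1/N$.

Every connected compact set satisfies the chain condition. Assumption 3.2 gives $w_b\ge1/N$. It also gives a $2r$-net of $K$ with at most $N$ points: take a maximal subset with pairwise distances greater than $2r$.

**Assumption 3.3 (Intrinsic dimension $d\ge0$).** For every $u\in(0,1]$, the set $K$ has a $2ru$-net with at most $Nu^{-d}$ points.

Let $\mathcal P$ be the class defined by the first two assumptions, and let $\mathcal P_d$ be the subclass that also satisfies the third. In the *relaxed* version of either class, the mutual distance is only required to be at least $7\Delta/8$. All other conditions are unchanged.

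For example, the uniform law on $k$ points at mutual distance at least $\Delta$ lies in $\mathcal P_0$, with $N=k$ and $R=\infty$. Finitely many disjoint compact connected $d$-dimensional submanifolds, with a density bounded below, give a law in $\mathcal P_d$ for suitable $N$, $\Delta$ and $R$.

### 3.2 Density estimation and projection

The mixture density can be learned with a sample size linear in the dimension. Proofs are in Appendix A.

**Proposition 3.4 (Density estimation).** *Suppose that a law $\nu$ on $\mathbb R^q$ satisfies Assumption 3.2. With $q(e^M/\delta)^C$ observations, Algorithm 1 returns a law with at most $J\le(e^M/\delta)^C$ atoms, and $\|(\tilde\nu-\nu)*\gamma\|_1\le\delta$ with probability at least $0.998$.*

A polynomially accurate estimate already identifies a good subspace.

**Proposition 3.5 (Projection).** *Let $\nu$ belong to $\mathcal P$ or $\mathcal P_d$. Suppose that a law $\tilde\nu$ on a subspace $V$ satisfies $\|(\tilde\nu-\nu)*\gamma\|_1\le\delta_0$. Then the following hold.*

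*(a) Every $s\in K$ satisfies $|s-\Pi s|\le2r$. The projected law $\Pi\nu$ belongs to the corresponding relaxed class, with clusters $\Pi K_b$.*

*(b) For every $b$, $\|(\Pi\nu_b)*\gamma-f_b\|_1\le\varepsilon/2$.*

### 3.3 Dimension-free noise reduction

Adding noise can only decrease the total variation distance. The next theorem is a converse whose constants do not involve the ambient dimension. Its proof is in Appendix B. Put

$$h=\frac r{8\sqrt M}\le1,\qquad\eta=e^{-4M}.$$

**Theorem 3.6 (Noise reduction).** *Consider either of the following cases, with sufficiently large constants $C$ and $C_d$.*

*(a) $R<\infty$, the laws $\nu,\nu'$ have supports of diameter at most $R$, and $\Psi=C(R/\Delta)^2\mathcal E$.*

*(b) $R\le\infty$, the laws $\nu,\nu'$ have compact supports of diameter at most $R$ that satisfy Assumption 3.3, and $\Psi=C_d\,\mathcal E$.*

*Then*

$$\|(\nu-\nu')*\gamma\|_1\le e^{-\Psi}\quad\Longrightarrow\quad\|(\nu-\nu')*\gamma_h\|_1\le\eta.$$

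## 4 Sample complexity of learning the clusters

### 4.1 Nonparametric mixtures

Call an output *$\varepsilon$-accurate* if $\hat B=B$ and, after a relabeling,

$$\max_b\bigl\{|\hat w_b-w_b|+\|\hat f_b-f_b\|_1\bigr\}\le\varepsilon.$$

The sample complexity $n^*$ of a class is the smallest sample size at which some estimator is $\varepsilon$-accurate with probability at least $0.99$ for every law in the class. Proofs are in Appendix C.

**Proposition 4.1 (Stability at low noise).** *Let $\nu,\nu'$ belong to the relaxed version of $\mathcal P$, and suppose that $\|(\nu-\nu')*\gamma_h\|_1\le\eta$. Then they have the same number of clusters. After a relabeling, $K_b$ and $K_b'$ are within Hausdorff distance $7r$, and $|w_b-w_b'|+\|f_b-f_b'\|_1\le\varepsilon/2$ for every $b$.*

**Theorem 4.2 (Upper bound).** *Let $\Psi=C(R/\Delta)^2\mathcal E$ for the class $\mathcal P$ with $R<\infty$, and let $\Psi=C_d\,\mathcal E$ for the class $\mathcal P_d$. With*

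$$p\,\bigl\{(N/\varepsilon)(1+1/\Delta)\bigr\}^C+e^{C\Psi}$$

*observations, the output of Algorithm 2 is $\varepsilon$-accurate with probability at least $0.99$. On the same event, $\hat K_b$ and $K_b$ are within Hausdorff distance $\Delta/3$ for every $b$.*

**Optimality.** The next theorem applies to $\mathcal P$ and to every $\mathcal P_d$ with $d\ge1$, since these classes contain $\mathcal P_1$.

**Theorem 4.3 (Lower bound).** *Suppose that $R\ge6\Delta$ and $N\ge1000\min\{R,T\}/\Delta$. Then*

$$n^*(\mathcal P_1)\ge c\,\bigl(p/\varepsilon^2+e^{c\mathcal E}\bigr).$$

Up to a constant, the condition on $N$ asks only that the class contain a segment of length $\min\{R,T\}$. Taking logarithms and using (3.1) gives the characterization.

**Corollary 4.4 (The exponent).** *Under the hypotheses of Theorem 4.3,*

$$\log(2n^*)\asymp\log p+\frac{RM}\Delta\log\Bigl(1+\frac M{R\Delta}\Bigr).$$

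*For $\mathcal P$, the implied constants depend only on an upper bound for $R/\Delta$. For $\mathcal P_d$ with $d\ge1$, they depend only on $d$.*

**Three regimes.** For fixed $N$, $\Delta$ and $R$, the exponent is of order $\log(1/\varepsilon)\log\log(1/\varepsilon)$, as in [1]. Once $R\ge M/\Delta$, it saturates at $M^2/\Delta^2$. By (3.1), the term $e^{\mathcal E}$ is polynomial in $N/\varepsilon$ if and only if $\Delta\gtrsim\sqrt{\log(N/\varepsilon)}$.

### 4.2 Finite Gaussian mixtures

Consider uniform mixtures of $k\ge2$ Gaussians with covariance $I_p$ whose means are at mutual distance at least $\Delta$ and otherwise arbitrary. An estimator succeeds if it returns $k$ points, each within $\Delta/3$ of a different mean. Let $n_k^*$ be the sample complexity of succeeding with probability $0.99$. The proof of the next theorem is in Appendix D.

**Theorem 4.5 (Below the clustering threshold).** *Let $\kappa=(\log k)/\Delta^2\ge1$.*

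*(a) In every dimension, $n_k^*\le p\,\{k(1+1/\Delta)\}^C+k^{C\kappa}$.*

*(b) If $k$ is sufficiently large, $p\ge\log k$ and $\Delta\ge1/\log k$, then $n_k^*\ge c\,k^{c\kappa/\log^2(2\kappa)}$.*

In particular, separation $a\sqrt{\log k}$ allows polynomial sample complexity for every constant $a>0$.

**Remark 4.6 (Scope).** These are bounds on the sample size, and Algorithm 2 is not computationally efficient. We do not determine the constants in the exponents. Theorems 4.2 and 4.3 need not match when $R/\Delta$ and $d$ both grow.

## Appendix A. Proofs in Section 3.2

Fix a $2r$-net $\{s_i\}$ of $K$ with at most $N$ points, and partition $K$ into measurable cells $A_i\subseteq\mathbb B(s_i,2r)$. General tools are collected in Appendix E.

### A.1 Proof of Proposition 3.4

*Step 1: few atoms suffice.* Let $\nu_J$ be the empirical law of $J$ independent draws from $\nu$. Apply Lemma E.1(a) with the origin at $s_i$. By independence,

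$$\mathbb E\bigl\|(\nu_J-\nu)|_{A_i}*\gamma\bigr\|_1^2\le\frac1J\int_{A_i}e^{|x-s_i|^2}\,d\nu\le\frac{e^{4r^2}\nu(A_i)}J.$$

Summing the square roots gives $\mathbb E\|(\nu_J-\nu)*\gamma\|_1\le(Ne^{4r^2}/J)^{1/2}\le\delta/12$. Hence some $J$ points of $K$ attain this error.

*Step 2: the list covers the support.* Among the first $8N\ell$ signals, the number in $\mathbb B(s_i,r)$ is binomial with mean at least $8\ell$. It is below $\ell$ with probability at most $e^{-\ell}$. The first $\ell$ such observations have average noise $\mathcal N(0,I_q/\ell)$. By Gaussian concentration and $\ell\ge q$, its norm exceeds $3$ with probability at most $e^{-\ell}$.

Except with probability $2Ne^{-\ell}\le0.001$, every $s_i$ is therefore within $r+3$ of an average. Every point of $K$ is then within $\delta/12$ of $\mathcal A$. Since $\|\gamma(\cdot-x)-\gamma(\cdot-y)\|_1\le|x-y|$, some member of $\mathcal F$ is within $\delta/6$ of $f=\nu*\gamma$.

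*Step 3: selection.* The minimum distance estimate satisfies [16, Chapter 6]

$$\|g-f\|_1\le3\min_{g'\in\mathcal F}\|g'-f\|_1+4\max_G\Bigl|P_n(G)-\int_Gf\Bigr|.$$

There are at most $|\mathcal F|^2$ sets $G$, and

$$|\mathcal F|\le|\mathcal A|^J,\qquad|\mathcal A|\le(8eN)^\ell\{1+72(r+1)/\delta\}^q.$$

By Hoeffding's inequality, $C\log(2|\mathcal F|)/\delta^2$ further observations make the last term at most $\delta/2$ with probability $0.999$. The stated sizes follow from $N\le e^M$ and $r^2\le M/1024$. ∎

### A.2 Proof of Proposition 3.5

**Idea of the proof.** Orthogonally to $V$, the observations look like pure noise. The signal is therefore small in each such direction.

*Part (a).* Let $v\perp V$ be a unit vector and let $t\in[0,1]$. Integrating $\cos(t\langle v,\cdot\rangle)$ against both densities gives $\mathbb E[1-\cos(t\langle v,S\rangle)]\le e^{1/2}\delta_0$. Average over $t$ and use $1-(\sin u)/u\ge\min\{u^2,1\}/7$ to obtain

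$$\mathbb E\min\{\langle v,S\rangle^2,1\}\le12\delta_0.\tag{A.1}$$

Write $x_\perp=x-\Pi x$. Suppose that $|s_\perp|>2r$ for some $s\in K$, and take $v=s_\perp/|s_\perp|$. By Assumption 3.2, the left side of (A.1) is at least $\min\{r^2,1\}/N$, which exceeds $12\delta_0$. Hence $|s_\perp|\le2r$ on $K$.

The projected clusters are at distance at least $\Delta-4r=7\Delta/8$. The other conditions of the class are preserved by every $1$-Lipschitz map.

*Part (b).* By (a) and (A.1), $\mathbb E\langle v,S\rangle^2\le\beta^2:=12\delta_0\max\{1,4r^2\}$ for all unit vectors $v\perp V$. Let $\lambda=\nu|_{A_i\cap K_b}$, and move the origin to $\Pi s_i\in V$. Then $\lambda$ is supported in $\mathbb B(0,4r)$. Since $\langle x,\Pi x'\rangle=\langle\Pi x,\Pi x'\rangle$, Lemma E.1(a) gives

$$\begin{aligned}\|(\lambda-\Pi\lambda)*\gamma\|_1^2&\le\iint\bigl(e^{\langle x,x'\rangle}-e^{\langle\Pi x,\Pi x'\rangle}\bigr)\,d\lambda\,d\lambda\\&\le e^{16r^2}\iint|\langle x_\perp,x_\perp'\rangle|\,d\lambda\,d\lambda\le2r\beta e^{16r^2}.\end{aligned}$$

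Sum over the cells and divide by $w_b\ge1/N$. This yields

$$\|(\Pi\nu_b)*\gamma-f_b\|_1\le N^2\bigl(2r\beta e^{16r^2}\bigr)^{1/2}\le e^{4M}\delta_0^{1/4}\le e^{-M}\le\varepsilon/2.\qquad∎$$

## Appendix B. Proofs in Section 3.3

Put $\mu=\nu-\nu'$ and $\delta=\|\mu*\gamma\|_1\le e^{-\Psi}$, and let $U$ be the union of the two supports. Then $\|\mu\|\le2$.

When $R<\infty$, the diameter of $U$ is at most $3R$. Otherwise the two supports would lie in balls of radius $R$ separated by a slab of width at least $\Delta$. A halfspace would then give $\delta\ge c\min\{\Delta,1\}$, which contradicts (3.1) and the choice of $\Psi$.

### B.1 Proof of Theorem 3.6(a)

Move the origin to a point of $U$, and put $\varrho=3R$ and $D=\lceil e^2\varrho^2/h^2\rceil$. Then $10M\le D\le C(R/\Delta)^2M$ and $\varrho\le\sqrt D$.

In the series of Lemma E.1(a), use Lemma E.1(b) for $j\le D$ and the bound $\|\mathsf m_j(\mu)\|_{\mathrm F}\le2\varrho^j$ for $j>D$. By Lemma E.2,

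$$\|\mu*\gamma_h\|_1^2\le2\delta\sum_{j\le D}\frac{(4D/h^2)^j}{j!}+4\sum_{j>D}\frac{(\varrho^2/h^2)^j}{j!}\le2\delta\Bigl(\frac{4e}{h^2}\Bigr)^D+4e^{-D}.$$

The last term is at most $\eta^2/2$. Moreover, $\log(4e/h^2)\le C\log(1+M/\Delta^2)$, so (3.1) gives $D\log(4e/h^2)\le C(R/\Delta)^2\mathcal E$. The first term is thus at most $\eta^2/2$ when the constant in $\Psi$ is large. ∎

### B.2 Proof of Theorem 3.6(b)

**Idea of the proof.** The preceding argument uses a number of moments that is quadratic in the radius. A radial bump needs only linearly many, and a trace bound controls its moments through the size of a net (Lemma B.1). Splitting an observation into two noisier copies confines the signal to a ball, up to an error whose exponent is quadratic in the radius. This gain outweighs the linear cost (Lemma B.2). A second trace bound passes from bumps to total variation.

By Assumption 3.3, $U$ has a $2ru$-net with at most $2Nu^{-d}$ points for every $u\in(0,1]$. Define

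$$\phi_z(x)=e^{-|x-z|^2/(4h^2)},\qquad L=(6d+11)M,\qquad\Omega=\sqrt L/h\le C_dT.$$

**Lemma B.1 (Bumps on a ball).** *Let $\sigma\in\{1,\sqrt2\}$, $\varrho\ge\Delta$ and $z\in\mathbb R^p$. Every signed measure $\lambda$ on $U\cap\mathbb B(z,\varrho)$ satisfies*

$$\Bigl|\int\phi_z\,d\lambda\Bigr|\le5e^{-L}\|\lambda\|+A(\varrho)\,\|\lambda*\gamma_\sigma\|_1,\qquad\log A(\varrho)=C_d\,\varrho T\log(e+T/\varrho).$$

*Proof.* Move the origin to $z$, and put $D=\lceil e^2\Omega\varrho+L\rceil$. Since $\varrho T\ge M$, we have $D\le C_d\varrho T$.

*Step 1: a radial polynomial.* For $\xi\sim\mathcal N(0,1/(2h^2))$, we have $\phi_0(x)=\mathbb E\cos(\xi|x|)$. Discarding the event $\{|\xi|>\Omega\}$ costs at most $2e^{-L}$. On $\mathbb B(0,\varrho)$, replacing the cosine by its Taylor polynomial of degree $D$ then costs at most $e^{-D}\le e^{-L}$, by Lemma E.2. Thus, on this ball,

$$\Bigl|\phi_0(x)-\sum_{2l\le D}a_{2l}|x|^{2l}\Bigr|\le3e^{-L},\qquad|a_j|\le\frac{\Omega^j}{j!}.\tag{B.1}$$

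*Step 2: radial moments.* Let $\mathcal C$ be a $2re^{-D}$-net of $U$ with $|\mathcal C|\le2Ne^{dD}$. Let $Q_l$ be the orthogonal projection onto the span of $\{y^{\otimes l}:y\in\mathcal C\}$.

For $x\in U\cap\mathbb B(0,\varrho)$, choose $y\in\mathcal C$ with $|x-y|\le\varrho e^{-D}$. Telescoping gives $\|x^{\otimes l}-y^{\otimes l}\|_{\mathrm F}\le l\varrho e^{-D}(2\varrho)^{l-1}$, so

$$0\le|x|^{2l}-\|Q_lx^{\otimes l}\|_{\mathrm F}^2\le e^{-2D}(4\varrho)^{2l}.$$

Viewing $\mathsf m_{2l}(\lambda)$ as a matrix, we have $\int\|Q_lx^{\otimes l}\|_{\mathrm F}^2\,d\lambda=\langle Q_l,\mathsf m_{2l}(\lambda)\rangle$. Since $\|Q_l\|_{\mathrm F}^2\le|\mathcal C|$,

$$\Bigl|\int|x|^{2l}\,d\lambda\Bigr|\le\sqrt{|\mathcal C|}\,\|\mathsf m_{2l}(\lambda)\|_{\mathrm F}+e^{-2D}(4\varrho)^{2l}\|\lambda\|.\tag{B.2}$$

*Step 3: summation.* Weighted by $|a_{2l}|$, the last terms of (B.2) sum to at most $e^{4\Omega\varrho-2D}\|\lambda\|\le e^{-L}\|\lambda\|$.

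For the first terms, put $W=\Omega(\varrho+\sigma\sqrt D)$. The inequality $D\ge e^2\Omega\varrho$ gives $W/D\le1+\sqrt{\Omega/\varrho}$. By Lemmas E.1(b) and E.2, their weighted sum is at most

$$\bigl(|\mathcal C|\,\|\lambda\|\,\|\lambda*\gamma_\sigma\|_1\bigr)^{1/2}\,e^D\bigl(1+\sqrt{\Omega/\varrho}\bigr)^D.$$

Using $\sqrt{uv}\le e^{-L}u+e^Lv$, we bound this by

$$e^{-L}\|\lambda\|+2Ne^{L+(d+2)D}\bigl(1+\sqrt{\Omega/\varrho}\bigr)^{2D}\|\lambda*\gamma_\sigma\|_1.$$

The last coefficient is at most $A(\varrho)$. Adding the error in (B.1) proves the lemma. ∎

**Lemma B.2 (Bumps at any diameter).** *For every $z\in U$, $|\int\phi_z\,d\mu|\le11e^{-L}+e^{C_d\mathcal E}\delta$.*

*Proof.* If $R\le T$, apply Lemma B.1 with $\varrho=3R$ and $\sigma=1$. In this case $\log A(3R)\le C_d\mathcal E$. We now assume $R>T$.

*Step 1: splitting an observation.* Define $\mu_y(dx)=\gamma_{\sqrt2}(y-x)\,\mu(dx)$. Then $\int\mu_y\,dy=\mu$ and $\int\|\mu_y\|\,dy=\|\mu\|$. The identity

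$$\gamma_{\sqrt2}(y-x)\,\gamma_{\sqrt2}(y'-x)=\gamma\Bigl(\frac{y+y'}2-x\Bigr)\gamma_2(y-y')$$

and a change of variables with unit Jacobian give

$$\int\|\mu_y*\gamma_{\sqrt2}\|_1\,dy=\delta.\tag{B.3}$$

*Step 2: localization.* Let $c(y)$ be a nearest point to $y$ in a $2r$-net of $U$ with at most $2N$ points. Put $\varrho=C_d'T$, where $C_d'\ge1$ is chosen below, and recall that $T\ge\Delta$. Let $\lambda_y$ be the restriction of $\mu_y$ to $\mathbb B(c(y),\varrho/3)$. By Fubini's theorem and Lemma E.3,

$$\tau:=\int\|\mu_y-\lambda_y\|\,dy=\int\mathbb P\bigl\{|c(x+\sqrt2Z)-x|>\varrho/3\bigr\}\,d|\mu|(x)\le4Ne^{-\varrho^2/576}.$$

If $|z-c(y)|\le2\varrho/3$, Lemma B.1 applies to $\lambda_y$ with $\sigma=\sqrt2$. Otherwise $\phi_z\le e^{-\varrho^2/(36h^2)}\le e^{-L}$ on the support of $\lambda_y$, provided that $C_d'$ is large, so the same conclusion holds. Integrating over $y$ and using (B.3), we obtain

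$$\Bigl|\int\phi_z\,d\mu\Bigr|\le10e^{-L}+A(\varrho)\delta+\{A(\varrho)+1\}\tau.$$

*Step 3: the radius.* We have $\log A(\varrho)\le2C_dC_d'T^2$, whereas $\tau\le4N\exp\{-(C_d'T)^2/576\}$. Since $T^2\ge M$, a large $C_d'$ gives $\{A(\varrho)+1\}\tau\le e^{-L}$. Finally, $T^2\le\mathcal E/\log2$ by (3.1). ∎

*Proof of Theorem 3.6(b).* When the constant in $\Psi$ is large, Lemma B.2 gives $|\int\phi_z\,d\mu|\le12e^{-L}$ for all $z\in U$.

Consider the unit vectors $\psi_x=\gamma_h(\cdot-x)^{1/2}$ in $L^2(\mathbb R^p)$. They satisfy $\langle\psi_x,\psi_z\rangle=e^{-|x-z|^2/(8h^2)}$, so $\|\psi_x-\psi_z\|_2\le|x-z|/(2h)$. The operator $H=\int\psi_x\otimes\psi_x\,d\mu(x)$ satisfies

$$\|H\|_{\mathrm F}^2=\iint\phi_z(x)\,d\mu(x)\,d\mu(z)\le24e^{-L}.$$

Since $\eta h/(4r)\ge e^{-6M}$, the set $U$ has an $(\eta h/2)$-net $\mathcal C$ with $|\mathcal C|\le e^{(6d+1)M}$. Let $Q$ be the orthogonal projection onto the span of $\{\psi_y:y\in\mathcal C\}$. Then $\|\psi_x-Q\psi_x\|_2\le\eta/4$ for $x\in U$.

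Let $g$ be a measurable function with $|g|\le1$, viewed also as a multiplication operator. Since $\|Qg\|_{\mathrm F}^2\le|\mathcal C|$,

$$\Bigl|\int g\,(\mu*\gamma_h)\Bigr|=\Bigl|\int\langle\psi_x,g\psi_x\rangle\,d\mu\Bigr|\le|\operatorname{Tr}(QgH)|+\frac\eta2\le\bigl(24e^{-10M}\bigr)^{1/2}+\frac\eta2\le\eta.$$

The last step uses $e^M\ge20$. Taking the supremum over $g$ completes the proof. ∎

## Appendix C. Proofs in Section 4.1

### C.1 Proof of Proposition 4.1

Let $\mu=\nu-\nu'$. Let $c(y)$ be a nearest point to $y$ in a $2r$-net of $K\cup K'$ with at most $2N$ points. By Lemma E.3, for $x\in K\cup K'$,

$$\mathbb P\{|c(x+hZ)-x|>3r\}\le2Ne^{-8M}\le\eta.\tag{C.1}$$

*Step 1: supports.* Suppose that $s\in K$ is at distance more than $7r$ from $K'$, and let $G=\{y:|c(y)-s|\le4r\}$. By (C.1) and Assumption 3.2, $G$ has mass at least $1/N-\eta$ under $\nu*\gamma_h$ and at most $\eta$ under $\nu'*\gamma_h$. This contradicts the hypothesis, since $1/N>3\eta$. By symmetry, $K$ and $K'$ are within Hausdorff distance $7r$.

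*Step 2: matching.* In the relaxed class, clusters are $28r$ apart and chain steps have length at most $8r$. Each point of $K$ is thus within $7r$ of exactly one cluster of $K'$. Consecutive points of a chain select the same cluster, because $7r+8r+7r<28r$. This defines a map between the two sets of clusters, and the symmetric construction gives its inverse. After relabeling, the sets $U_b=K_b\cup K_b'$ are at least $21r$ apart.

*Step 3: components.* Put $G_b=\{y:c(y)\in U_b\}$ and $\mu_b=\mu|_{U_b}$. Then

$$\mu_b*\gamma_h=\mathbf 1_{G_b}(\mu*\gamma_h)+\mathbf 1_{G_b^c}(\mu_b*\gamma_h)-\mathbf 1_{G_b}\bigl((\mu-\mu_b)*\gamma_h\bigr).$$

By (C.1), its $L^1$ norm is at most $\eta+\eta\|\mu\|\le3\eta$. Adding noise gives $\|w_bf_b-w_b'f_b'\|_1\le3\eta$. Hence $|w_b-w_b'|\le3\eta$ and $\|f_b-f_b'\|_1\le6\eta/w_b\le6N\eta$. Their sum is at most $9N\eta\le\varepsilon/2$. ∎

### C.2 Proof of Theorem 4.2

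By Proposition 3.4, a first fold of size $p(e^M/\delta_0)^C$ satisfies the hypothesis of Proposition 3.5 with probability $0.998$. Condition on such a fold. The projected second fold consists of independent draws from $(\Pi\nu)*\gamma$ on $V$, and $m\le e^{C\mathcal E}$ by (3.1).

A second fold of size $m(e^M/\delta_1)^C\le e^{C\Psi}$ therefore reaches accuracy $\delta_1$ with probability $0.998$. Since $\Pi\nu$ is in the relaxed class, $\hat\nu$ exists and $\|(\hat\nu-\Pi\nu)*\gamma\|_1\le3\delta_1=e^{-\Psi}$.

Theorem 3.6 and Proposition 4.1 compare $\hat\nu$ with $\Pi\nu$, and Proposition 3.5 compares $\Pi\nu$ with $\nu$. For mixing laws on $V$, the $L^1$ distances on $V$ and on $\mathbb R^p$ agree. The errors add up to at most $\varepsilon$, and the Hausdorff distances to at most $9r<\Delta/3$. ∎

### C.3 Proof of Theorem 4.3

**Idea of the proof.** A polynomial of moderate degree cannot change much across a short gap. By duality, matching moments can hide either a thin bridge or a small transfer of weight.

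We use the two-point bound. If no output is accurate for both $\nu$ and $\nu'$, their samples must be at total variation distance at least $0.98$. By subadditivity,

$$n^*\ge1/\|(\nu-\nu')*\gamma\|_1.\tag{C.2}$$

*Step 1: polynomial bounds.* The class contains every point mass. An $\varepsilon$-accurate estimate of $\mathcal N(\theta,I_p)$ determines $\theta$ within $C\varepsilon$, so the classical bound for a Gaussian mean gives $n^*\ge cp/\varepsilon^2$.

Moving mass $1/N$ from a point mass to a point at distance $\Delta$ changes the number of clusters. Hence (C.2) gives $n^*\ge N/2$. Together these bounds give $n^*\ge ce^{M/2}$. If $M/\Delta^2\le450$, then $\mathcal E\le450M$, and the theorem follows.

*Step 2: the construction.* Now assume $M/\Delta^2>450$, and work on a coordinate axis. Put

$$a=\min\Bigl\{\frac R2,\frac T{20e^2}\Bigr\}\ge3\Delta,\qquad D=\Bigl\lfloor\frac{aT}{20}\Bigr\rfloor,\qquad I=[-a,-\Delta/2]\cup[\Delta/2,a].$$

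Let $\omega$ be uniform on each interval of $I$, with mass $1/4$ on the left and $3/4$ on the right.

Any law that dominates $\omega/2$ gives mass at least $\Delta/(256a)\ge1/N$ to each ball of radius $r$ centered in $I$. The sets $I$ and $[-a,a]$ have $2ru$-nets with at most $16a/(\Delta u)+2\le N/u$ points. Note also that $N\ge1000$.

*Step 3: a hidden bridge, when $N\ge1/\varepsilon$.* Let $\upsilon$ be uniform on $[-\Delta/2,\Delta/2]$. By Lemma E.4, integration against $\upsilon$ has norm at most $e^{M/10}\le N^{1/5}$ on the polynomials of degree at most $D$ in $C(I)$. The Hahn–Banach and Riesz theorems give a signed measure $\lambda=\lambda_+-\lambda_-$ on $I$ with $\|\lambda\|\le N^{1/5}$ whose moments of orders $0,\dots,D$ equal those of $\upsilon$.

Put $\alpha=32/N$, so that $\alpha\|\lambda\|\le1/2$, and define

$$\nu=\alpha\lambda_++(1-\alpha\|\lambda_+\|)\,\omega,\qquad\nu'=\alpha(\upsilon+\lambda_-)+(1-\alpha\|\lambda_+\|)\,\omega.$$

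Both are probability measures, since $\lambda(I)=1$. A ball of radius $r$ centered in the gap has $\nu'$-mass at least $\alpha/32=1/N$. Both laws thus lie in $\mathcal P_1$. The first has two clusters and the second has one.

*Step 4: a hidden transfer, when $N<1/\varepsilon$.* Let $\zeta$ be the distance in $C(I)$ from the sign function to the polynomials of degree at most $D$. If $\zeta<1$, a best approximant $P$ vanishes somewhere in the gap, and $|1-P^2|\le3\zeta$ on $I$. Lemma E.4 then gives $1\le3\zeta e^{M/5}$. In all cases, $\zeta\ge\varepsilon^{2/5}/3$.

By duality, some signed measure $\lambda$ on $I$ with $\|\lambda\|=1$ annihilates these polynomials and satisfies $\int\operatorname{sign}\,d\lambda=\zeta$. Its positive and negative parts each have mass $1/2$. Define

$$\nu=\tfrac14\lambda_++\tfrac78\omega,\qquad\nu'=\tfrac14\lambda_-+\tfrac78\omega.$$

Both laws lie in $\mathcal P_1$. The weights of their right clusters differ by $\zeta/8$, which exceeds $2\varepsilon$ because $\varepsilon<10^{-3}$. Both weights are at least $21/32$, so exchanging the labels does not help. No output is accurate for both laws.

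*Step 5: indistinguishability.* In either case, $\nu$ and $\nu'$ are supported in $[-a,a]$ and share their moments through order $D$. Since $ea^2/(D+1)\le20ea/T\le1/e$, Lemma E.1(a) gives

$$\|(\nu-\nu')*\gamma\|_1^2\le4\sum_{j>D}\Bigl(\frac{ea^2}j\Bigr)^j\le8\exp\Bigl(-\frac{aT}{20}\log\frac T{20ea}\Bigr).$$

If $a=T/(20e^2)$, the exponent is at most $-cT^2\le-c\mathcal E$. If $a=R/2$, then $T/(10eR)\ge e$, so the logarithm is at least $\frac15\log(1+T/R)$. The exponent is again at most $-c\mathcal E$, and (C.2) completes the proof. ∎

## Appendix D. Proofs in Section 4.2

*Proof of Theorem 4.5(a).* Apply Theorem 4.2 to $\mathcal P_0$ with $N=k$, $\varepsilon=1/10$ and $R=\infty$. Then $\mathcal E\le C\kappa\log k$. Return one point from each $\hat K_b$. ∎

*Proof of Theorem 4.5(b).* No output succeeds for two different $k$-subsets of a common $\Delta$-separated set, so (C.2) applies to any such pair.

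Put $a=\kappa/\{300\log(2\kappa)\}$. If $a<100$, then $\kappa$ is bounded. Two subsets that differ in one point then give $n_k^*\ge k/2$, which suffices. We now assume $a\ge100$.

*Step 1: scales.* Define

$$m=\Bigl\lceil\frac{\log(2k)}{\log a}\Bigr\rceil\le p,\qquad\varrho=a\Delta,\qquad D=\Bigl\lfloor\frac{am}{20}\Bigr\rfloor.$$

Since $\log a\le\log(2\kappa)$ and $40e^2<300$,

$$D\ge\frac{a\log k}{40\log(2\kappa)}\ge e^2\varrho^2.\tag{D.1}$$

By volume comparison, $\mathbb B(0,\varrho)\subset\mathbb R^m$ contains a $\Delta$-separated set of $2k$ points.

*Step 2: pigeonhole.* Map the uniform law $\nu$ on each of its $k$-subsets to the vector $(\mathsf m_j(\nu)/\sqrt{j!})_{j\le D}$. These vectors have norm at most $e^{\varrho^2/2}$ and lie in a space of dimension

$$q=\binom{m+D}m\le\{e(1+a/20)\}^m\le(a/e)^m\le2ka\,e^{-m}.$$

They can be covered by $e^{3Dq}$ balls of radius $e^{-D}$. Since $a\le\kappa\le\log^3k$, we have $m\ge\log k/(3\log\log k)$. Hence $3Dq\le a^2mke^{-m}=o(k)$. There are at least $2^k$ subsets, so two of them fall in the same ball.

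*Step 3: conclusion.* For this pair, Lemmas E.1(a) and E.2 give

$$\|(\nu-\nu')*\gamma\|_1^2\le4e^{-2D}+4e^{-D}.$$

By (D.1), $D\ge c\kappa\log k/\log^2(2\kappa)$, and (C.2) proves the claim. ∎

## Appendix E. Technical lemmas

**Lemma E.1 (Moments and total variation).** *Let $\mu$ be a finite signed measure on $\mathbb B(0,\varrho)$, and let $\sigma>0$.*

*(a) We have*

$$\|\mu*\gamma_\sigma\|_1^2\le\iint e^{\langle x,x'\rangle/\sigma^2}\,d\mu\,d\mu=\sum_{j\ge0}\frac{\|\mathsf m_j(\mu)\|_{\mathrm F}^2}{\sigma^{2j}j!}.$$

*(b) For every $j\ge0$, $\|\mathsf m_j(\mu)\|_{\mathrm F}\le(\|\mu\|\,\|\mu*\gamma_\sigma\|_1)^{1/2}(\varrho+\sigma\sqrt j)^j$.*

*Proof.* (a) By Cauchy–Schwarz, the left side is at most $\int(\mu*\gamma_\sigma)^2/\gamma_\sigma$. A Gaussian integral gives the middle expression, and expanding the exponential gives the series.

(b) Let $\mathrm{He}_l(z)=\mathbb E(z+\mathrm iZ')^{\otimes l}$ be the Hermite tensor, where $Z'$ is standard Gaussian. For a symmetric tensor $A$ of order $l\ge1$, the variable $\langle A,\mathrm{He}_l(Z)\rangle$ has mean zero and second moment $l!\|A\|_{\mathrm F}^2$.

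Fix a symmetric $A$ of order $j$ with $\|A\|_{\mathrm F}=1$, and put $P(y)=\sigma^j\langle A,\mathrm{He}_j(y/\sigma)\rangle$. Then

$$P(x+\sigma Z)=\sum_{l=0}^j\binom jl\sigma^l\bigl\langle A,x^{\otimes(j-l)}\otimes\mathrm{He}_l(Z)\bigr\rangle.$$

This variable has mean $\langle A,x^{\otimes j}\rangle$. For $|x|\le\varrho$, its $L^2$ norm is at most $\sum_l\binom jl\sigma^l\sqrt{l!}\,\varrho^{j-l}\le(\varrho+\sigma\sqrt j)^j$. Therefore

$$|\langle A,\mathsf m_j(\mu)\rangle|^2=\Bigl|\int P\,(\mu*\gamma_\sigma)\Bigr|^2\le\|\mu*\gamma_\sigma\|_1\int P^2\,(|\mu|*\gamma_\sigma)\le\|\mu*\gamma_\sigma\|_1\|\mu\|(\varrho+\sigma\sqrt j)^{2j}.$$

Maximize over $A$. ∎

**Lemma E.2 (Exponential series).** *Let $W\ge0$ and let $D\ge1$ be an integer. Then $\sum_{j\le D}W^j/j!\le e^D\max\{1,W/D\}^D$. If $D\ge e^2W$, then $\sum_{j>D}W^j/j!\le e^{-D}$.*

*Proof.* For the first bound, use $W^j\le\max\{1,W/D\}^DD^j$. For the second, use $W^j/j!\le(eW/j)^j\le e^{-j}$. ∎

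**Lemma E.3 (Nearest net point).** *Let $\mathcal C$ be a finite set with a point within $2r$ of $x$, and let $c(y)$ be a nearest point to $y$ in $\mathcal C$. For $u\ge2r$,*

$$\mathbb P\{|c(x+\sigma Z)-x|>u\}\le|\mathcal C|\,e^{-(u-2r)^2/(8\sigma^2)}.$$

*Proof.* Let $c_0,c_1\in\mathcal C$ be at distances $u_0\le2r$ and $u_1>u$ from $x$. If $c_1$ is selected, then $2\sigma\langle Z,c_1-c_0\rangle\ge u_1^2-u_0^2$. Since $|c_1-c_0|\le u_1+u_0$, a standard normal variable is then at least $(u-2r)/(2\sigma)$. Take a union bound over $c_1$. ∎

**Lemma E.4 (Growth across a gap).** *Let $a\ge3\Delta$ and $I=[-a,-\Delta/2]\cup[\Delta/2,a]$. If $P$ has degree at most $D$ and $|x_0|\le\Delta/2$, then $|P(x_0)|\le e^{2D\Delta/a}\max_I|P|$.*

*Proof.* Write $\{P(x_0+u)+P(x_0-u)\}/2=Q(u^2)$, where $\deg Q\le D/2$. With $b=a-\Delta/2$, we have $|Q|\le\max_I|P|$ on $[\Delta^2,b^2]$. The extremal property of Chebyshev polynomials outside an interval gives

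$$|P(x_0)|=|Q(0)|\le\Bigl(\frac{b+\Delta}{b-\Delta}\Bigr)^{D/2}\max_I|P|.$$

Since $b-\Delta\ge a/2$, the factor is at most $e^{2D\Delta/a}$. ∎
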